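# From Alignment to Invariance: A Short Proof of the HYPO Variation Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Hyperspherical learning seeks out-of-distribution (OOD) generalization by pulling each embedding toward a prototype of its class. The main theorem of Bai et al. (2024) supports this approach: alignment on the training sample bounds the variation of features across training environments. Its proof uses four lemmas and imports the Rademacher generalization bound. We give a short proof that imports nothing beyond Jensen's and Markov's inequalities. A single induction transfers alignment from the sample to the population, and a single chain of inequalities converts it into low variation. The resulting bound is also stronger. Cube roots become square roots, and the confidence term improves from order $N^{-1/6}$ to $N^{-1/2}$.

## 1 Introduction

A classifier trained in a few environments is often used in others. A model that has seen photographs and paintings of dogs, for example, may be asked to recognize a sketch. One common strategy is to learn features whose distribution within each class changes little with the environment. Ye et al. (2021) quantify this change by the *intra-class variation*.

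Bai et al. (2024) introduced HYPO, which trains unit-norm embeddings to align with class prototypes. Their Theorem 6.1 says that an average alignment of $1-\epsilon$ on the sample forces a variation of $O(\epsilon^{1/3})$, up to statistical error. The proof combines uniform convergence, a tail estimate, Wasserstein duality and truncation. This leads to our question:

> **Question.** How little is needed to prove that alignment on a sample implies low variation?

We prove the theorem from first principles in two steps. The result is stated in Section 4, and Appendix A contains the entire proof.

**Geometric simplification.** The alignment error is half a squared distance to the prototype. Two embeddings of the same class share a prototype, so their alignment errors control their squared distance from each other. This observation replaces three of the four original lemmas.

**Statistical simplification.** The remaining lemma cites a bound whose usual proof combines ghost-sample symmetrization with McDiarmid's inequality. The theorem can afford to lose a factor of two on the training error. Accepting that factor lets us replace both tools by one elementary inequality, applied once per sample.

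## 2 Problem Setup

We work in the setting of Bai et al. (2024, Section 6 and Appendix C). There are $C$ classes and a set $\mathcal E_{\rm avail}$ of $E$ training environments. Inputs of class $y$ in environment $e$ have law $\mathbb P^{e,y}$. The *population* is the law of $(\mathbf x,y)$ when $(e,y)$ is uniform and $\mathbf x\sim\mathbb P^{e,y}$.

The samples $(\mathbf x_i,y_i)_{i=1}^N$ are independent, and the average of their laws is the population. This covers i.i.d. sampling as well as drawing equally many samples from each environment.

Fix prototypes $\boldsymbol\mu_1,\dots,\boldsymbol\mu_C$ on the unit sphere $\mathcal S^{d-1}$ and a class $\mathcal H$ of maps $h:\mathcal X\to\mathcal S^{d-1}$. As usual, suprema over $\mathcal H$ are assumed measurable. The distance $\mathcal W_1(P,Q)$ between laws on $\mathbb R$ is the infimum of $\mathbb E|A-B|$ over all couplings of $A\sim P$ and $B\sim Q$.

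**Definition 2.1 (Variation; Ye et al., 2021).** Let $Q^{e,y}_{h,\beta}$ be the law of $\beta^\top h(\mathbf x)$ for $\mathbf x\sim\mathbb P^{e,y}$. With the distance $\mathcal W_1$, as chosen by Bai et al.,
$$
\mathcal V^{\sup}(h,\mathcal E_{\rm avail})=\sup_{\beta\in\mathcal S^{d-1}}\ \max_{y,e,e'}\ \mathcal W_1\big(Q^{e,y}_{h,\beta},Q^{e',y}_{h,\beta}\big).
$$

**Definition 2.2 (Rademacher complexity).** Let $\sigma_1,\dots,\sigma_N$ be uniform signs, independent of each other and of the sample. Set
$$
\mathcal R_N=\frac1N\,\mathbb E\sup_{h\in\mathcal H}\sum_{i=1}^N\sigma_i\,\boldsymbol\mu_{y_i}^\top h(\mathbf x_i)\ \ge 0 .
$$

## 3 Motivation of Proof Design

Our target is the following statement.

**Theorem 3.1 (Bai et al., 2024, Theorem 6.1).** *Let $\epsilon,\delta\in(0,1)$. With probability at least $1-\delta$, any $h\in\mathcal H$ with*
$$
\frac1N\sum_{i=1}^N\boldsymbol\mu_{y_i}^\top h(\mathbf x_i)\ge1-\epsilon \tag{1}
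$$
*satisfies*
$$
\mathcal V^{\sup}(h,\mathcal E_{\rm avail})\le O\Big(\epsilon^{1/3}+\mathcal R_N^{1/3}+\Big(\frac{\ln(2/\delta)}N\Big)^{1/6}\Big).
$$

The published statement asks only for some $\delta$. We prove it for every $\delta$, as the original argument does. In that argument, the hidden factor is a constant times $(CE)^{1/3}$.

**Remarks.** The original proof first bounds the population alignment error by a quantity $\gamma$. It then writes $\mathcal W_1$ in dual form and splits the sphere at distance $\eta$ from the prototype. The near part costs $O(\eta)$ and the far part costs $O(CE\gamma/\eta^2)$. Balancing the two produces the cube root. The split is unnecessary, since the second moment behind the tail estimate already bounds the transport cost.

The statistical step also does more than is needed. It keeps the coefficient of $\epsilon$ in $\gamma$ equal to one, and the final $O(\cdot)$ discards this precision.

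> **Design principle.** Work with squared distances throughout, and compare the population error with *twice* the training error.

## 4 Why Does Alignment Reduce Variation?

The next theorem gives an explicit bound and recovers Theorem 3.1, including its dependence on $C$ and $E$.

**Theorem 4.1 (Square-root variation bound).** *Let $\epsilon\ge0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every $h\in\mathcal H$ satisfying (1) obeys*
$$
\mathcal V^{\sup}(h,\mathcal E_{\rm avail})\le2\sqrt{CE\Big(2\epsilon+3\mathcal R_N+\frac{12\ln(1/\delta)}N\Big)}, \tag{2}
$$
*and consequently*
$$
\mathcal V^{\sup}(h,\mathcal E_{\rm avail})\le5(CE)^{1/3}\Big(\epsilon^{1/3}+\mathcal R_N^{1/3}+\Big(\frac{\ln(2/\delta)}N\Big)^{1/6}\Big). \tag{3}
$$

**Implications.** Bound (2) improves the exponent of all three terms without further assumptions. The order $\sqrt{CE\epsilon}$ of its first term is optimal (Appendix B). The proof, given in Appendix A, establishes two comparisons:
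$$
\text{variation}^2\le4CE\cdot\text{population error},
$$
$$
\text{population error}\le2\cdot\text{training error}+3\mathcal R_N+\frac{12\ln(1/\delta)}N .
$$
Table 1 shows what they replace.

| Step | Bai et al. (2024) | This paper |
|---|---|---|
| Sample to population | Lemma C.1: a cited theorem, resting on symmetrization, McDiarmid's inequality and Hoeffding's lemma | Lemma A.1: one induction, proved in full |
| Population to variation | Lemmas C.2–C.4: per-class estimate, tail bound, duality, truncation, choice of radius | Lemma A.2: one chain of inequalities |

*Table 1: Ingredients of the two proofs.*

**Scope of the guarantee.** Like Theorem 3.1, our result concerns Wasserstein variation on the training environments. The OOD error upper bound of Ye et al. (2021) is stated for total variation and has additional hypotheses. We make no new claim about that error.

## 5 Related Works

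**Prototypes and transport.** The closest work is Bai et al. (2024), whose proof is the only earlier proof of Theorem 3.1 known to us. We keep their route through the population error, their use of the identity between alignment and squared distance, and their averaging over the $CE$ environment–class pairs. Bounding a transport cost by moments about a common point is standard (Villani, 2009, Chapter 6). In domain generalization, Yeom et al. (2026, Lemma C.3) route mass through class centroids to bound a class-conditional Wasserstein distance for a different loss. Lemma A.2 applies the same idea. Galanti et al. (2022) study the related transfer of within-class concentration from training data to unseen samples.

**Uniform convergence.** For the classical Rademacher bound, see Bartlett and Mendelson (2002) and Shalev-Shwartz and Ben-David (2014, Theorem 26.5). It is well known that inflating the training error permits a confidence term of order $1/N$. Bartlett et al. (2005) obtain such bounds from Talagrand's inequality, and Zhivotovskiy and Hanneke (2016) develop symmetrization for the corresponding shifted processes. Lemma A.1 is therefore of a known type, and what we offer is its direct proof.

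**Potential arguments.** The potential in Lemma A.1 is a Rademacher average over the remaining samples, as in the online learning relaxations of Rakhlin et al. (2012). Rakhlin and Sridharan (2015) connect regret inequalities to martingale tail bounds. Proving an exponential inequality one coordinate at a time is classical (e.g., Maurey, 1991). For a single hypothesis, our induction reduces to a multiplicative Chernoff argument. Alon et al. (2024) similarly accept a multiplicative loss to obtain dimension-free concentration for monotone functions.

## 6 Conclusion

The HYPO variation bound follows from a second-moment estimate and one induction over the sample. This proof needs no duality, truncation or external concentration theorem. It also improves every exponent in the original statement and attains the optimal dependence on the alignment error.

## Appendix A: Theoretical Analysis

**Notations.** The alignment error of $h$ at $(\mathbf x,y)$ is
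$$
\ell_h(\mathbf x,y)=1-\boldsymbol\mu_y^\top h(\mathbf x)=\tfrac12\|h(\mathbf x)-\boldsymbol\mu_y\|^2\in[0,2].
$$
Write $\widehat L(h)$ for its sample mean and $L_{e,y}(h)$ for its mean under $\mathbb P^{e,y}$. Its population mean is
$$
L(h)=\mathbb E\,\widehat L(h)=\frac1{CE}\sum_{e,y}L_{e,y}(h).
$$
Condition (1) says that $\widehat L(h)\le\epsilon$.

**Lemma A.1.** *With probability at least $1-\delta$, every $h\in\mathcal H$ satisfies*
$$
L(h)\le2\widehat L(h)+3\mathcal R_N+\frac{12\ln(1/\delta)}N .
$$

*Proof.* Define random functions on $\mathcal H$ by
$$
\xi_i(h)=\tfrac14\ell_h(\mathbf x_i,y_i)\in[0,\tfrac12],\qquad U_i=\tfrac13\mathbb E\xi_i-\tfrac23\xi_i .
$$
We replace the terms $\sigma_i\xi_i$ of a Rademacher sum by the $U_i$, one at a time. For $0\le k\le N$ and a fixed bounded $a:\mathcal H\to\mathbb R$, let
$$
F_k(a)=\mathbb E\sup_{h}\Big[a(h)+\sum_{i>k}\sigma_i\xi_i(h)\Big].
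$$

Fix $k\ge1$ and $a$, and put $D_\pm=F_k(a\pm\xi_k)-F_k(a)$. These are functions of the $k$-th sample, with $D_+\in[0,\frac12]$ and $D_-\in[-\frac12,0]$. A supremum of averages is at most the average of the suprema, so
$$
F_k(a+U_k)-F_k(a)\le\tfrac13\mathbb ED_++\tfrac23D_- .
$$
We have $e^t\le1+\frac32t$ on $[0,\frac12]$ and $e^t\le1+\frac34t$ on $[-\frac12,0]$. By convexity it suffices to check the endpoints, where these say $\frac85\le\sqrt e\le\frac74$. Jensen's inequality and these two bounds give
$$
\begin{aligned}
\mathbb E\,e^{F_k(a+U_k)-F_k(a)}
&\le\mathbb E\big[\tfrac13e^{D_+}+\tfrac23e^{D_-}\big]\\
&\le1+\tfrac12\mathbb E[D_++D_-]\\
&=1+F_{k-1}(a)-F_k(a).
\end{aligned}
$$
The equality holds because $F_{k-1}(a)=\mathbb EF_k(a+\sigma_k\xi_k)$ by independence. Since $1+t\le e^t$, we obtain
$$
\mathbb E\,e^{F_k(a+U_k)}\le e^{F_{k-1}(a)}. \tag{4}
$$

Apply (4) conditionally on the first $k-1$ samples, with $a=U_1+\dots+U_{k-1}$. It shows that $\mathbb E\,e^{F_k(U_1+\dots+U_k)}$ is nonincreasing in $k$. Comparing $k=N$ with $k=0$ yields
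$$
\mathbb E\exp\Big(\frac N{12}\sup_h\big[L(h)-2\widehat L(h)\big]\Big)\le e^{F_0(0)}=e^{N\mathcal R_N/4}.
$$
The last equality uses $\mathbb E\sum_i\sigma_i=0$ and the symmetry of the signs. Markov's inequality completes the proof. ∎

**Remark 1.** Exponentiation enlarges upward steps and shrinks downward ones. The unequal weights $\frac13,\frac23$ compensate for this, because $\frac13\cdot\frac32=\frac23\cdot\frac34=\frac12$. What remains is a fair random sign, so symmetrization and concentration take place in the same step.

**Lemma A.2.** *Every $h\in\mathcal H$ satisfies $\mathcal V^{\sup}(h,\mathcal E_{\rm avail})^2\le4CE\,L(h)$.*

*Proof.* Fix a unit vector $\beta$, a class $y$ and environments $e\ne e'$ (equal environments contribute zero). Let $\mathbf z,\mathbf z'$ be the embeddings of independent draws from $\mathbb P^{e,y}$ and $\mathbb P^{e',y}$. Their projections onto $\beta$ form a coupling, so
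$$
\begin{aligned}
\mathcal W_1\big(Q^{e,y}_{h,\beta},Q^{e',y}_{h,\beta}\big)^2
&\le\mathbb E\|\mathbf z-\mathbf z'\|^2
\le2\,\mathbb E\|\mathbf z-\boldsymbol\mu_y\|^2+2\,\mathbb E\|\mathbf z'-\boldsymbol\mu_y\|^2\\
&=4\big(L_{e,y}(h)+L_{e',y}(h)\big)\le4CE\,L(h).\qquad\blacksquare
\end{aligned}
$$

**Proof of Theorem 4.1.** Substituting Lemma A.1 into Lemma A.2 gives (2).

For (3), write $V=\mathcal V^{\sup}(h,\mathcal E_{\rm avail})$ and $t=\ln(2/\delta)/N$. All projections lie in $[-1,1]$, so $V\le2$. This settles the case $t>1$. If $t\le1$, then (2) gives
$$
V^3\le2V^2\le96\,CE\big(\epsilon+\mathcal R_N+\sqrt t\big)\le125\,CE\big(\epsilon^{1/3}+\mathcal R_N^{1/3}+t^{1/6}\big)^3.\qquad\blacksquare
$$

**Remark 2 (Learned prototypes).** The prototypes above are fixed, as they are in the original proof and in its complexity term. Lemma A.1 uses only independence and the range $[0,2]$ of the loss, so its index can equally be the tuple $(h,\boldsymbol\mu_1,\dots,\boldsymbol\mu_C)$. Theorem 4.1 therefore also holds for prototypes fitted to the sample, provided the supremum in $\mathcal R_N$ ranges over all admissible tuples.

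## Appendix B: Tightness of the Alignment Term

This example is not needed for the proof. Let $d,E\ge2$ and $0<\theta\le\pi/2$, and take a unit vector $\mathbf v\perp\boldsymbol\mu_1$. Let the laws $\mathbb P^{e,y}$ be point masses at distinct inputs, each sampled equally often.

Let $\mathcal H=\{h\}$, where $h$ sends the class-1 inputs of two environments to $\cos\theta\,\boldsymbol\mu_1\pm\sin\theta\,\mathbf v$ and every other input to its prototype. Then $\mathcal R_N=0$, and
$$
\epsilon:=\widehat L(h)=L(h)=\frac{4\sin^2(\theta/2)}{CE},\qquad
\mathcal V^{\sup}(h,\mathcal E_{\rm avail})=2\sin\theta=2\cos(\theta/2)\sqrt{CE\epsilon}.
$$
Letting $\theta\to0$ shows that the constant $4$ in Lemma A.2 is optimal. Since $N$ can be arbitrarily large, neither the exponent of $\epsilon$ nor the accompanying factor $\sqrt{CE}$ in (2) can be improved in order.
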